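# Exact Stochastic Minimum Spanning Trees under ETH: Exponential in Three Dimensions, Subexponential in Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose each of $n$ given points is present independently with a given probability. Computing the expected length of their minimum spanning tree is known to be #P-hard in every dimension $d\ge2$. We determine how hard it is under the Exponential Time Hypothesis (ETH). In three dimensions, computing it to $O(n)$ bits of accuracy takes time $2^{\Omega(n)}$, even when all probabilities are $1/2$ and the coordinates are $O(\log n)$-bit integers. Enumerating all subsets is therefore optimal up to the base of the exponential. On the same class of inputs, approximating the upper tail of the length within any factor is NP-hard, and takes time $2^{\Omega(n)}$ under ETH. Dimension three is the threshold for the expectation. In the plane we compute it in time $2^{O(\sqrt n\log n)}$, for inputs and accuracy of polynomially many bits, and we show that with arbitrary probabilities ETH rules out time $2^{o(\sqrt n)}$.

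## 1 Introduction

Hard problems usually become easier in low dimension. A shortest tour through $n$ points of $\mathbb R^d$ can be found in time $2^{O(n^{1-1/d})}$ [4], and the same bound holds for many connectivity problems on unit ball graphs [5]. We ask whether geometry helps in this way when the difficulty comes from uncertainty in the input.

A *stochastic point set* $S$ consists of $n$ rational points, each *active* independently with a rational probability. A point of probability 1 is *sure*. We write $X$ for the set of active points, $\mathrm{MST}(X)$ for the length of its Euclidean minimum spanning tree, and
$$\mu(S)=\mathbb E[\mathrm{MST}(X)].$$
Since $\mu(S)$ is a sum of square roots, computing it means computing it to a requested number of bits. This can be done in time $2^n$ times a polynomial by listing all subsets.

Kamousi and Suri [12] proved that the problem is #P-hard in $\mathbb R^3$. Their reduction draws a graph $(V,E)$ on a grid with $\Theta(|V||E|)$ points, so from a sparse hard graph it yields a lower bound of at most $2^{\Omega(\sqrt n)}$. Subgraphs of the three-dimensional grid have separators of size $O(n^{2/3})$, which suggests that the true complexity is about $2^{n^{2/3}}$. We show that it is fully exponential.

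### 1.1 Our Results

ETH states that, for some $\delta>0$, no deterministic algorithm decides the satisfiability of a 3-CNF formula with $N$ variables and $M$ clauses in time $O(2^{\delta(N+M)})$. The weaker hypothesis #ETH says the same about counting satisfying assignments. These forms are equivalent to the usual ones by sparsification [7, 10]. We assume throughout that every variable occurs and that each clause has one to three literals, on distinct variables.

Under #ETH, computing $\mu(S)$ in $\mathbb R^3$ to $O(n)$ bits takes time $2^{\Omega(n)}$, even if all points have the same fixed probability (Theorem 2.1). This is the strongest form that Theorem 3.1 of [12] can take, up to the constant in the exponent. High accuracy is necessary for such a bound, because the problem has a fully polynomial randomized approximation scheme (FPRAS) [11].

Kamousi and Suri also showed that tail probabilities of the MST cost are inapproximable in general graphs, by a reduction that uses very small probabilities. For the upper tail $\Pr[\mathrm{MST}(X)\ge L]$ we prove inapproximability in $\mathbb R^3$ with all probabilities equal to $1/2$. Under ETH the required time is again $2^{\Omega(n)}$ (Theorem 3.1).

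The exponential bound for $\mu(S)$ does not extend to the plane. There we give an algorithm with running time $2^{O(\sqrt n\log n)}$ when all numbers have polynomially many bits (Theorem 4.1). Under #ETH, its exponent is optimal up to the logarithm for arbitrary probabilities (Theorem 4.4).

### 1.2 Related Work

Kamousi, Chan and Suri [11] extended #P-hardness to the plane and tail inapproximability to general metric spaces. They also gave the FPRAS mentioned above and a deterministic approximation scheme in the plane. Huang and Li [9] gave an FPRAS for points with uncertain locations. To our knowledge, no subexponential exact algorithm was known in any dimension $d\ge2$, and none had been ruled out in any fixed dimension.

A few other problems are known to escape the $2^{O(n^{1-1/d})}$ bound. Under ETH, weighted dominating set on unit ball graphs in $\mathbb R^3$ has no subexponential algorithm, as shown by de Berg and Kisfaludi-Bak [6]. The same holds for maximum clique in $\mathbb R^4$ [1]. The idea of storing an arbitrary graph in a few clusters of unit balls comes from this work. Our particular placement is a rational version of the two linked arcs with which Edelsbrunner and Pach [8] obtained quadratically many voids in a union of unit balls.

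We also use the device of [12] of varying the length of one edge, and Curticapean's block interpolation [3], which Brand, Dell and Roth [2] applied to bipartite independent sets. The planar algorithm is a reduction to the counting framework of Marx and Miltzow [14].

## 2 Hardness of the Expected MST in $\mathbb R^3$

**Theorem 2.1.** *Fix a rational $p\in(0,1)$ and assume #ETH. There are constants $\delta,\kappa>0$ such that no algorithm running in time $O(2^{\delta n})$ computes $\mu(S)$ with additive error $2^{-\kappa n}$. This holds even if $S$ consists of $n$ points of $\mathbb Z^3$ with $O(\log n)$-bit coordinates, all of probability $p$.*

We first show how to extract a probability from expected lengths. Given $D\ge1000$, put
$$\ell_1=D+0.3/D,\qquad \ell_2=D+0.4/D.$$
Call two points *close* if their squared distance lies in $[D^2-1,\,D^2+0.55]$, and *far* if it is at least $D^2+1$. Both $\ell_1^2$ and $\ell_2^2$ lie strictly between these two ranges. Proofs of the lemmas are in the appendix.

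**Lemma 2.2.** *Let $I$ and $O$ be disjoint stochastic point sets, and let $t\in O$ be sure. For $j=1,2$, let $I_j=I\cup\{s_j\}$, where $s_j$ is a sure point with $|s_jt|=\ell_j$. Suppose that, for $j=1,2$:*

1. *in every realization, the active points of $I_j$ are connected by segments shorter than $0.95D$, and so are those of $O$;*
2. *every pair in $I\times O$ is close or far, and $s_j$ is far from all points of $O\setminus\{t\}$.*

*Let $Q$ be the probability that no close pair in $I\times O$ has both points active. Then*
$$Q=10D\,\bigl(\mu(I_2\cup O)-\mu(I_2)-\mu(I_1\cup O)+\mu(I_1)\bigr).$$

### 2.1 The Construction

We place points on two parabolas, and near a saddle halfway between them. For $0\le x,y\le R$ and $|h|\le1$, where $R\ge1$, define
$$a(x)=\Bigl(2x,\,0,\,D-\frac{x^2}{D}\Bigr),\qquad b(y)=\Bigl(0,\,2y,\,-D+\frac{y^2}{D}\Bigr),$$
$$c(x,y,h)=\Bigl(x,\,y,\,\frac{y^2-x^2+h}{2D}\Bigr).$$
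A point near the saddle can select one point on each parabola, and the two selections are independent.

**Lemma 2.3.** *For $0\le x,x',y,y'\le R$ and $|h|\le1$, there are $\theta,\theta'\in[0,4R^4/D^2]$ such that*
$$|a(x')-c(x,y,h)|^2=D^2+2(x-x')^2-h+\theta,$$
$$|b(y')-c(x,y,h)|^2=D^2+2(y-y')^2+h+\theta'.$$

Let $H$ be a bipartite graph with sides $U=\{u_1,u_2,\dots\}$ and $V=\{v_1,v_2,\dots\}$, and let $\nu=|U|+|V|$. Let $F$ be the family consisting of its edges and its single vertices. Suppose each $f\in F$ has a multiplicity $k_f\in\{1,\dots,r+1\}$, where the constant $r$ is chosen later. Take $R=\max(|U|,|V|)$ and $D=1000R^2$.

Represent $u_i$ by $a(i)$ and $v_j$ by $b(j)$. For each $f\in F$, create $k_f$ *witnesses*. They are the points
$$c(i,j,h)\ \text{ if } f=\{u_i,v_j\},\qquad c(i,0,h)\ \text{ if } f=\{u_i\},\qquad c(0,j,h)\ \text{ if } f=\{v_j\},$$
for $h=m/(4r+4)$ and $m=1,\dots,k_f$. All vertex points and witnesses have probability $p$. By Lemma 2.3, a witness of $f$ is close to the points of the vertices in $f$, and far from all other vertex points.

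Let $I$ be the set of witnesses. Let $O$ consist of the vertex points and three sure points,
$$t=(1.2D,0,0),\qquad t_\pm=(0.9D,0,\pm0.8D).$$
Finally, put $s_j=t-(\ell_j,0,0)$.

### 2.2 The Analysis

The points $a(i)$, the points $b(j)$ and the witnesses lie within $0.003D$ of $(0,0,D)$, $(0,0,-D)$ and the origin, respectively. Each $s_j$ lies within $0.001D$ of $(0.2D,0,0)$.

Thus every $a(i)$ is within $0.93D$ of $t_+$, every $b(j)$ is within $0.93D$ of $t_-$, and $|tt_\pm|<0.9D$. Every witness is within $0.21D$ of $s_j$. The witnesses are farther than $1.1D$ from $t$ and $t_\pm$, and $s_j$ is farther than $1.01D$ from $O\setminus\{t\}$. Hence Lemma 2.2 applies.

To identify $Q$, define the multilinear polynomial
$$Z_H(\omega)=\sum_{W\subseteq U\cup V}\ \prod_{f\in F,\ f\subseteq W}\omega_f .$$
Let $q=1-p$, and condition on the set $W$ of inactive vertices. No close pair is active exactly when all witnesses of every $f\not\subseteq W$ are inactive. Therefore
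$$Q=\sum_W q^{|W|}p^{\nu-|W|}\prod_{f\not\subseteq W}q^{k_f}=p^\nu q^{\sum_f k_f}\,Z_H(\omega),\tag{1}$$
where $\omega_f=q^{-k_f}$ for an edge and $\omega_f=(q/p)\,q^{-k_f}$ for a single vertex.

**Lemma 2.4.** *From a 3-CNF formula one can construct, in polynomial time, a bipartite graph $H$ with $|F|\le5(N+M)$ and a vector $\omega^*\in\{-1,0,1\}^F$ such that $Z_H(\omega^*)$ is $2^N$ times the number of satisfying assignments.*

*Proof of Theorem 2.1.* Suppose an algorithm as in the theorem exists. We first use it to compute $Q$ exactly.

The value of $\mu$ is affine in the probability of any one point $v$:
$$\mu(S\text{ with }v\text{ of probability }p)=p\,\mu(S\text{ with }v\text{ sure})+q\,\mu(S\setminus\{v\}).$$
Each set in Lemma 2.2 has at most four sure points. So $Q/D$ is a linear combination of at most 64 values of $\mu$ on sets in which all probabilities equal $p$, with coefficients bounded in terms of $p$.

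Each of these sets has $n\ge\sum_f k_f\ge\nu$ points. Scaling by $40(r+1)D$ makes its coordinates integers of $O(\log n)$ bits. By (1), $Q$ is an integer divided by the $(\nu+\sum_f k_f)$-th power of the denominator of $p$, and $\nu+\sum_f k_f\le2n$. Thus, for some $\kappa$ depending only on $p$, errors of $2^{-\kappa n}$ allow us to recover $Q$ by rounding.

Now take $H$ and $\omega^*$ from Lemma 2.4. Partition $F$ into $g\le5(N+M)/r+6$ blocks of size at most $r$, so that each block contains only edges or only single vertices, and $\omega^*$ is constant on it. Identifying the variables within each block turns $Z_H$ into a polynomial in $g$ variables, of degree at most $r$ in each.

Give each block a common multiplicity in $\{1,\dots,r+1\}$, in all possible ways. By (1), this evaluates the polynomial on a grid with $r+1$ distinct values in each coordinate. Lagrange interpolation then gives $Z_H(\omega^*)$.

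Every point set used has at most $5(r+2)(N+M)+4$ points. Up to polynomial factors, the total time is
$$(r+1)^{5(N+M)/r}\cdot2^{5\delta(r+2)(N+M)}.$$
Choosing $r$ large and then $\delta$ small contradicts #ETH. □

## 3 Hardness of Tail Approximation in $\mathbb R^3$

**Theorem 3.1.** *Given $n$ points of $\mathbb Z^3$ with $O(\log n)$-bit coordinates and an integer $L$, it is NP-hard to distinguish the following cases:*

- *some subset $X$ has $\mathrm{MST}(X)\ge L+1$;*
- *every subset $X$ has $\mathrm{MST}(X)\le L-1$.*

*Under ETH, for some $\delta>0$, they cannot be distinguished in time $O(2^{\delta n})$. Both conclusions therefore hold for approximating $\Pr[\mathrm{MST}(X)\ge L]$ within any finite factor, when all points have the same fixed probability $p\in(0,1)$.*

The last statement follows because the probability is positive in the first case and zero in the second.

The reduction uses two effects of different sizes. A *conflict*, meaning a suitable pair of points from different clusters, shortens the tree by order $1/D$. A point in the middle of a parabolic arc lengthens the tree by a polynomial multiple of $1/D^2$. Further points beside it add much less, so an arc rewards the presence of at least one point from a small group.

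### 3.1 The Construction

Given a 3-CNF formula, set
$$T=100(N+4M),\quad J=3T(N+1),\quad K=2J,\quad R=K(M+1),\quad D=10R^4.$$
For a literal $z$ of variable $i$, put $x(z)=3Ti$ if $z$ is positive and $x(z)=3Ti+1$ otherwise. Give the literal occurrences $o$ of clause $j$ distinct values $y(o)\in\{Kj-1,Kj,Kj+1\}$.

We create at most $N+4M$ *beads*. Each has two *posts* at its ends and one to three *switches* near its middle.

| Bead for | Posts | Switches |
|---|---|---|
| variable $i$ | $a(3Ti\pm T)$ | $a(x(z))$ for its two literals $z$ |
| clause $j$ | $b(Kj\pm T)$ | $b(y(o))$ for its occurrences $o$ |
| occurrence $o$ of literal $z$ | $c(x(z)\pm T,\,y(o),\,0)$ | $c_o^+=c(x(z),y(o),1)$ and $c_o^-=c(x(z)+1,y(o),-1)$ |

For each clause $j$ we add two more posts:

- $c(0,Kj-2,0)$ and $c(J,Kj+2,0)$ if $j$ is odd;
- $c(J,Kj-2,0)$ and $c(0,Kj+2,0)$ if $j$ is even.

These two posts and the occurrence beads of clause $j$ form *row $j$*. Finally we add three posts called *roots*: $a(0)$, $b(0)$ and $c(0,0,0)$. The last of them forms row 0.

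Let $A$, $B$ and $C$ be the sets of points of types $a$, $b$ and $c$, and let $S$ be their union. Then $|S|=\Theta(N+M)$. Order $A$ by $x$ and $B$ by $y$. Order $C$ row by row, with $x$ increasing in odd rows and decreasing in even rows. Each order begins with a root, and the points of each bead are consecutive.

For $X\subseteq S$, let $\mathrm{len}(X)$ be the total length of the three paths that visit $X\cap A$, $X\cap B$ and $X\cap C$ in these orders. By the triangle inequality, $\mathrm{len}$ is monotone under inclusion. Put
$$\Lambda=\mathrm{len}(S)+2D.$$

### 3.2 The Analysis

For an occurrence $o$ of a literal $z$, call the pairs $\{c_o^+,a(x(z))\}$ and $\{c_o^-,b(y(o))\}$ *conflicts*. By Lemma 2.3, a conflict has squared length at most $D^2-1/2$, and hence length at most $D-1/(4D)$. Every other pair in $(A\cup B)\times C$ has length between $D$ and $D+0.1$. The roots $a(0)$ and $b(0)$ are at distance exactly $D$ from $c(0,0,0)$.

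**Lemma 3.2.** *Consider the path through all points of one bead. Deleting some but not all of its switches shortens the path by at most $6T^2/D^2$. Deleting all of them shortens it by at least $T^3/(5D^2)$.*

**Lemma 3.3.** *If $X$ contains all posts and no conflict, then $\mathrm{MST}(X)=\mathrm{len}(X)+2D$.*

*Proof of Theorem 3.1.* Suppose the formula has a satisfying assignment. Let $X$ contain:

- all posts;
- $a(x(z))$ for each false literal $z$;
- $b(y(o))$ and $c_o^+$ for each true occurrence $o$;
- $c_o^-$ for each false occurrence $o$.

Then $X$ has no conflict and contains a switch of every bead. By Lemmas 3.2 and 3.3,
$$\mathrm{MST}(X)\ge\Lambda-6(N+4M)\,T^2/D^2=\Lambda-0.06\,T^3/D^2.\tag{2}$$

Now suppose the formula is unsatisfiable. We claim that every $X\subseteq S$ satisfies
$$\mathrm{MST}(X)\le\Lambda-0.2\,T^3/D^2.\tag{3}$$
We bound $\mathrm{MST}(X)$ by $\mathrm{len}(X)$ plus the cost of joining the nonempty paths.

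*Case 1: $X$ misses a root.* The first edge of each full path has length at least 1, so $\mathrm{len}(X)\le\mathrm{len}(S)-1$. Joining the paths costs at most $2D+0.2$, even if $X\cap C$ is empty. This gives (3).

*Case 2: $X$ contains the roots and a conflict.* Joining the paths costs at most $2D-1/(4D)$. This gives (3), because $D\ge T^3$.

*Case 3: $X$ contains the roots, but no switch of some bead.* Joining the paths costs at most $2D$. Monotonicity and Lemma 3.2 give (3).

In the remaining case, $X$ has no conflict and contains a switch of every bead. For each variable, choose one literal whose switch is in $X$ and make it false. Each clause has an occurrence $o$, say of $z$, with $b(y(o))\in X$. Then $c_o^-\notin X$, so $c_o^+\in X$, and hence $a(x(z))\notin X$. Thus $z$ is true. The formula is therefore satisfied, a contradiction.

Scale all points by $2D^2$, which makes the coordinates integers of $O(\log n)$ bits. By approximating square roots, we can find in polynomial time an integer $L$ within 1 of $2D^2\Lambda-T^3/4$. Bounds (2) and (3) then give the two cases of the theorem. □

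## 4 Stochastic MSTs in the Plane

### 4.1 A Subexponential Algorithm

**Theorem 4.1.** *Suppose the coordinates and probabilities of a stochastic set $S$ of $n$ points in the plane have $n^{O(1)}$ bits. For any $k=n^{O(1)}$, we can compute $\mu(S)$ with additive error $2^{-k}$ in time $2^{O(\sqrt n\log n)}$.*

An *annotated triangulation* of a point set is a triangulation using all the points, with a string attached to each vertex and each edge. Given a list $\mathcal L$ of triangles, each with six strings, the annotated triangulation is *valid* if each of its triangles appears in $\mathcal L$ with the strings that it carries.

**Theorem 4.2** (Marx and Miltzow [14, Theorem 5]). *Consider $n$ points in the plane, no three collinear and no four cocircular, and a list $\mathcal L$ whose strings have $n^{O(1)}$ bits. The valid annotated triangulations can be counted in time $(n|\mathcal L|)^{O(\sqrt n)}$.*

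Form $S^+$ by adding the corners of a triangle $\Omega$ that contains $S$ in its interior. Choose the corners at distance more than $\mathrm{diam}(S)+1$ from $S$ and from each other.

We perturb $S^+$ so that it is in general position and all its distances are distinct. To do so, move the points one at a time, each to a point of a small grid of polynomial size that avoids polynomially many lines and circles. Moves of length at most $\eta$ change $\mu(S)$ by at most $2n\eta$, so polynomially many bits suffice.

Fix $u,v\in S$, and call a segment *short* if it is shorter than $uv$. Let $\mathcal X$ be the family of sets $X\subseteq S$ that contain $u$ and $v$ but no path of short segments between them. These are exactly the sets whose MST contains $uv$.

**Lemma 4.3.** *Given positive integers $m_w,m'_w\le n^{O(1)}$ for $w\in S$, one can construct in polynomial time a list for which the number of valid annotated triangulations of $S^+$ is*
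$$\sum_{X\in\mathcal X}\ \prod_{w\in X}m_w\prod_{w\in S\setminus X}m'_w.$$

*Proof of Theorem 4.1.* Write the probability of $w$ as $\alpha_w/(\alpha_w+\beta_w)$ with nonnegative integers $\alpha_w,\beta_w$. Then
$$\Pr[uv\in\mathrm{MST}]\cdot\prod_w(\alpha_w+\beta_w)$$
is an integer of polynomially many bits. It equals the sum in Lemma 4.3 with $\alpha_w,\beta_w$ in place of $m_w,m'_w$.

For a prime $\rho\le n^{O(1)}$, choose $m_w,m'_w\in\{1,\dots,\rho\}$ congruent to $\alpha_w,\beta_w$ modulo $\rho$. Theorem 4.2 gives the integer modulo $\rho$ in time $n^{O(\sqrt n)}$. Polynomially many such primes determine it by Chinese remaindering. We finish by evaluating $\sum_{\{u,v\}}|uv|\Pr[uv\in\mathrm{MST}]$ to the required accuracy. □

### 4.2 Hardness in the Plane

**Theorem 4.4.** *Under #ETH, for some $\delta>0$, the problem of Theorem 4.1 cannot be solved in time $O(2^{\delta\sqrt n})$.*

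Consider the array of *cells* $(i,j)$ with $0\le i,j\le k$ and $i\equiv j\pmod2$. The *parents* of $(i,j)$ are those of $(i\pm1,j-1)$ that are cells. A *window* is a cell together with its parents.

**Lemma 4.5.** *From a 3-CNF formula one can construct, in polynomial time, an array with $k=O(M)$ and one Boolean constraint on each window, such that the number of $0/1$ fillings that obey all constraints equals the number of satisfying assignments.*

*Proof of Theorem 4.4.* The number of constraints violated by a filling $\sigma$ is a multilinear polynomial
$$\Phi(\sigma)=\alpha_\emptyset+\sum_f\alpha_f\prod_{v\in f}\sigma_v.$$
Here $f$ ranges over nonempty subsets of windows, and each $\alpha_f$ is an integer of bounded size. Put $\omega_f=\omega^{\alpha_f}$ if $\alpha_f>0$, and $\omega_f=\bar\omega^{-\alpha_f}$ if $\alpha_f<0$, where $\omega$ and $\bar\omega$ are independent variables. Discard all $f$ with $\alpha_f=0$, and define
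$$Z(\omega,\bar\omega)=\sum_\sigma\ \prod_{f:\ \sigma=1\text{ on }f}\omega_f.$$
This polynomial has degree $O(k^2)$. The number of zeros of $\Phi$ is the sum of the coefficients of the monomials $\omega^i\bar\omega^j$ with $\alpha_\emptyset+i-j=0$. By interpolation, it suffices to evaluate $Z$ at integers between 2 and $O(k^2)$.

Let $D=1000k$. Place the cell $(i,j)$ at the point $(i,2jD)$, with probability $1/2$, and let $\sigma_v=1$ mean that $v$ is inactive. For each $f$, place a witness of probability $1-1/\omega_f$ at a point
$$\bigl(x,\ (2j-1)D+\eta/(2D)\bigr).$$
Up to the additive term $\eta^2/(4D^2)$, its squared distance is $D^2+(x-i')^2-\eta$ from a cell $(i',j)$, and $D^2+(x-i')^2+\eta$ from a cell $(i',j-1)$. For $f$ in the window of $(i,j)$, we choose $x$ and $\eta$ as follows.

| $f$ | $x$ | $\eta$ |
|---|---|---|
| the cell alone | $i$ | $0$ |
| the cell and its parent $(i\pm1,j-1)$ | $i\pm1/2$ | $0$ |
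| the cell and both parents | $i$ | $-1/2$ |
| both parents | $i$ | $-1$ |

For a single cell $(i,0)$, the witness is $(i,D)$. In each case, the main term of the squared distance exceeds $D^2$ by an amount in $[0,1/2]$ for cells in $f$, and by at least 1 for all other cells. Thus the witness is close exactly to the cells of $f$, and far from the others.

Put the cells in $O$ and the witnesses in $I$. Add the following sure points, with coordinates in units of $D$:

- to $O$: the points $(0.75,2j)$ for $0\le j\le k$, the points $(1.5,m/2)$ for $-4\le m\le4k$, and $t=(0.75,-2)$;
- to $I$: the points $(-0.75,2j-1)$ for $1\le j\le k$, the points $(-1.5,m/2)$ for $-4\le m\le4k$, and $(-0.75,-2)$.

Put $s_j=t-(\ell_j,0)$. The two sides form interlocking combs, each connected by segments of length at most $0.76D$. Apart from $s_jt$, every pair from opposite sides that involves a sure point has length more than $1.2D$.

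Lemma 2.2 therefore applies. If there are $\nu$ cells, conditioning on $\sigma$ gives
$$Q=2^{-\nu}\,Z(\omega,\bar\omega)\prod_f\omega_f^{-1}.$$
This is a rational number with a known denominator of $O(k^2\log k)$ bits, so polynomial accuracy determines it.

Each point set used has between $k$ and $O(k^2)$ points. An algorithm with running time $O(2^{\delta\sqrt n})$ would thus count satisfying assignments in time $2^{O(\delta M)}M^{O(1)}$. For small $\delta$, this contradicts #ETH. □

## 5 Closing Remarks

Under ETH, the exact expected MST length has complexity $2^{\Theta(n)}$ in every fixed dimension $d\ge3$. In the plane its complexity lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$, and we leave the logarithmic gap open.

Our three-dimensional instances consist of three tight clusters and at most four other points. It would be interesting to know how the complexity depends on the spread of the point set. Theorem 3.1 concerns only the upper tail, and does not settle how fast the lower tail can be approximated in fixed dimension.

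## A Proofs

**Proof of Lemma 2.2.** Every pair in $I_j\times O$ has length more than $0.95D$. Kruskal's algorithm therefore completes the trees on both sides before it adds one crossing edge. Hence
$$\mu(I_j\cup O)=\mu(I_j)+\mu(O)+\mathbb E[d_j],$$
where $d_j$ is the length of the shortest active crossing pair.

If a close pair is active, then $d_1=d_2$, because close pairs are shorter than $\ell_1$ and do not involve $s_j$. Otherwise $d_j=\ell_j$. So $\mathbb E[d_2-d_1]=(\ell_2-\ell_1)Q=Q/(10D)$. □

**Proof of Lemma 2.3.** Put $w=x'^2+(y^2-x^2+h)/2$, so that $|w|\le2R^2$. The first squared distance is
$$(2x'-x)^2+y^2+(D-w/D)^2=D^2+2(x-x')^2-h+w^2/D^2.$$
Similarly, with $w'=y'^2-(y^2-x^2+h)/2$, the second is
$$x^2+(2y'-y)^2+(D-w'/D)^2=D^2+2(y-y')^2+h+w'^2/D^2.\qquad\square$$

**Proof of Lemma 2.4.** Let $U$ be the set of $2N$ literals. Let $V$ contain a vertex for each variable and for each clause, joined to its literals. Then $|F|\le5N+4M$.

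Set $\omega^*=1$ on the vertices of $U$, and $\omega^*=-1$ on the vertices of $V$. Set $\omega^*=-1$ on the edges at variable vertices, and $\omega^*=0$ on the edges at clause vertices.

For fixed $W\cap U$, the sum over $W\cap V$ factors over the vertices of $V$. A variable vertex contributes 2 if exactly one of its literals is in $W$, and 0 otherwise. A clause vertex contributes 1 if one or more of its literals is in $W$, and 0 otherwise. The product is $2^N$ when $W\cap U$ is the set of true literals of a satisfying assignment, and 0 otherwise. □

**Proof of Lemma 3.2.** A bead lies in a vertical plane. After a translation, its points have the form $(\lambda\tau,\varphi(\tau)/D)$ in that plane, with $\tau=\pm T$ at the posts and $\tau\in\{-1,0,1\}$ at the switches. Moreover,
$$\varphi(\tau)=\psi(\tau)+\alpha\tau,\qquad\psi(\tau)=\gamma(\tau^2-T^2)+e(\tau),$$
for a constant $\alpha$. For variable and clause beads, $\lambda=2$, $|\gamma|=1$ and $e=0$. For occurrence beads, $\lambda=1$, $|\gamma|=1/2$ and $e=h/2$. In all cases, $\psi(\pm T)=0$, $|\psi(\tau)+\gamma T^2|\le1$ at the switches, and $\gamma^2/\lambda\ge1/4$.

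Any chord has $\Delta\tau\ge1$ and $|\Delta\varphi|\le2R^2$. Since $1+u/2-u^2/8\le\sqrt{1+u}\le1+u/2$ for $u\ge0$, its length is
$$\lambda\Delta\tau+\frac{(\Delta\varphi)^2}{2\lambda D^2\Delta\tau},$$
less an error between 0 and $2R^8/D^4=0.02/D^2$.

A path from post to post has at most four chords, and $\sum\Delta\psi=0$ along it. Its length is therefore
$$2\lambda T+\frac{2T\alpha^2+\mathcal E}{2\lambda D^2}-\rho,\qquad\text{where }\ \mathcal E=\sum\frac{(\Delta\psi)^2}{\Delta\tau}\ \text{ and }\ 0\le\rho\le\frac{0.08}{D^2}.$$

If the path has no switch, then $\mathcal E=0$. Otherwise, each of its two long chords contributes between
$$\frac{(|\gamma|T^2-1)^2}{T+1}\quad\text{and}\quad\frac{(|\gamma|T^2+1)^2}{T-1},$$
which is within $2T^2$ of $\gamma^2T^3$. There are at most two other chords, each contributing at most 4. Hence $|\mathcal E-2\gamma^2T^3|\le5T^2$.

Two paths with switches thus differ in length by at most $(5T^2+0.08)/D^2\le6T^2/D^2$. The full path exceeds the path without switches by at least $(T^3/4-2.5T^2-0.08)/D^2$. Since $T\ge100$, this is at least $T^3/(5D^2)$. □

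**Proof of Lemma 3.3.** Suppose every step of a path makes an angle of at most $45^\circ$ with one fixed direction. Then any two steps have nonnegative inner product. A segment between two vertices is therefore at least as long as every step between them, so the path is an MST of its vertices.

Heights within each of $A$, $B$ and $C$ differ by at most $2R^2/D<0.1$. The observation thus applies to $X\cap A$ and to $X\cap B$. It also applies to the part of $X$ in each row. Indeed, a step inside a bead changes $x$ by at least 1 and leaves $y$ fixed. Every other step in the row changes $x$ by at least $T-1$ and $y$ by at most 3.

Each row has diameter at most $J+5$, and different rows are at distance at least $K-4>J+5$. So Kruskal's algorithm on $X\cap C$ completes all rows first.

The last point of a row and the first point of the next row have the same $x$-coordinate. Their difference in $y$ is smaller, by at least 1, than that of any other pair from these two rows. They therefore form the closest such pair, and their distance is less than $K$. Nonconsecutive rows are at distance more than $K$. Hence the path on $X\cap C$ is an MST.

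Finally, each of $A$, $B$ and $C$ has diameter less than $D$. Since $X$ has no conflict, its points from different clusters are at distance at least $D$. The two edges from $c(0,0,0)$ to the other roots have length exactly $D$, and they complete the tree. □

**Proof of Lemma 4.3.** For $X\subseteq S$, let $\mathrm{Del}(X)$ be the Delaunay triangulation of $X$ together with the corners of $\Omega$. It contains the MST of its vertices, and no short segment meets a corner. So two points of $X$ are joined by a path of short segments in $X$ exactly when they are joined by a path of short edges of $\mathrm{Del}(X)$. We encode $\mathrm{Del}(X)$ together with a breadth-first search from $u$ along its short edges.

*Labels.* Number the points of $S^+$, and put $m_w=1$ for the corners. A point $w$ receives one of two kinds of label:

- an inactive label $i\in\{1,\dots,m'_w\}$;
- an active label $(i,d(w),\mathrm{par}(w))$, with $i\in\{1,\dots,m_w\}$ and $d(w)\in\{0,\dots,n,\infty\}$.

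Here $\mathrm{par}(w)$ is a point other than $w$ when $0<d(w)<\infty$, and is blank otherwise. The points $u$, $v$ and the corners have only active labels. We require that $d(w)=0$ exactly when $w=u$, and that $d=\infty$ at $v$ and at the corners.

*Tiles.* A *tile* is a triangle $\Delta$ spanned by $S^+$, with active labels on its three vertices and an *apex* for each side that is not a side of $\Omega$. An apex is a point of $S^+$ that lies beyond that side and outside the circumcircle of $\Delta$. For all distinct vertices $w,w'$ of $\Delta$, we require the following.

(a) If $ww'$ is short, then $d(w)\le d(w')+1$.

(b) If $\mathrm{par}(w)=w'$, then $ww'$ is short and $d(w')=d(w)-1$.

(c) If $ww'$ is short and $d(w')=d(w)-1<\infty$, then $\mathrm{par}(w)\le w'$ in the numbering.

(d) If $\mathrm{par}(w)$ is not blank, the ray from $w$ through it misses the interior of $\Delta$.

*The list.* For each $\Delta$, fix a triangulation $\tau(\Delta)$ of the points of $S^+$ in $\Delta$. For each tile, list the triangles of $\tau(\Delta)$ with the following strings, using distinct formats for the different kinds.

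- A vertex of $\Delta$ carries its label from the tile. An interior point carries any inactive label.
- An interior edge carries the name of the tile.
- A side of $\Delta$ carries the unordered pair formed by its apex and the opposite vertex of $\Delta$. A side of $\Omega$ carries a blank.

There are polynomially many tiles, so the list has polynomial size.

*Correctness.* Consider a valid annotated triangulation. If it contains one triangle of a tile, the strings on interior edges force it to contain all triangles of that tile. It therefore splits uniquely into tiles. These tiles triangulate the points with active labels, which are the corners and some set $X\subseteq S$.

The strings on shared sides force each apex to be the opposite vertex of the neighboring tile. Every interior edge of the triangulation by tiles is thus locally Delaunay, so this triangulation is $\mathrm{Del}(X)$.

If $\mathrm{par}(w)$ is not blank, then $w$ is interior to $\Omega$. By (d), the ray toward $\mathrm{par}(w)$ runs along an edge at $w$. Since no three points are collinear, that edge ends at $\mathrm{par}(w)$.

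By (b), following parents from a point with finite $d(w)$ reaches $u$ along $d(w)$ short edges. Together with (a), this shows that $d$ is exactly the distance from $u$ in the graph of short Delaunay edges. By (b) and (c), $\mathrm{par}(w)$ is the first neighbor of $w$ in that graph at distance $d(w)-1$. Since $d(v)=\infty$, we have $X\in\mathcal X$. Moreover, $X$ determines the whole annotated triangulation except for the indices $i$.

Conversely, for $X\in\mathcal X$, the triangles of $\mathrm{Del}(X)$ with these distances, parents and apexes are tiles, for every choice of the indices. Hence $X$ accounts for exactly $\prod_{w\in X}m_w\prod_{w\in S\setminus X}m'_w$ valid annotated triangulations. □

**Proof of Lemma 4.5.** We first build a circuit with one wire for each literal occurrence. Each step applies arbitrary maps $\{0,1\}^2\to\{0,1\}^2$ to disjoint pairs of neighboring wires.

Group the wires by variable. The first wire of each group is an input, and the others start at 0. In $O(M)$ steps, copy each input along its group. In $O(M)$ further steps, regroup the values by clause using odd-even transposition sort [13]. Two more steps evaluate all clauses.

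We lay this circuit out in the array. Wire $m$ occupies the cell $(4m,j)$ in every row $j$ divisible by 4, and each step takes four rows. Suppose a gate acts on values $\xi,\zeta$ at positions $i$ and $i+4$. The next four rows hold:

1. $\xi$ and $\zeta$ at positions $i+1$ and $i+3$;
2. $\xi$, $\xi\oplus\zeta$ and $\zeta$ at positions $i$, $i+2$ and $i+4$;
3. the two outputs at positions $i+1$ and $i+3$;
4. the two outputs at positions $i$ and $i+4$.

Each of these cells is a function of its parents. For the third row, this holds because each of the pairs $(\xi,\xi\oplus\zeta)$ and $(\xi\oplus\zeta,\zeta)$ determines $(\xi,\zeta)$. An idle wire at position $i$ alternates between positions $i$ and $i+1$.

Leave the inputs unconstrained. Require every other used cell to take its prescribed value, every unused cell to be 0, and the output of every clause to be 1. A filling that obeys these constraints is determined by its inputs, and it exists exactly when they satisfy the formula. □
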